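# Thompson Sampling for Unknown Markov Decision Processes: A Proof without Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian regret of Thompson Sampling with Dynamic Episodes (TSDE) in an unknown, weakly communicating Markov decision process with $S$ states, $A$ actions and span at most $H$. Ouyang, Gagrani, Nayyar and Jain showed that the regret after $T$ steps is $\tilde O(HS\sqrt{AT})$ under any prior on such models. We give a short, elementary proof of their theorem. The true model and the sampled model both assign appreciable probability to the observed transition counts, and the multinomial theorem then forces the two models to be close. The proof uses no empirical estimate, no confidence set and no imported concentration inequality. It yields the bound $8HS\sqrt{AT\log(AT)}$, which implies the original bound for all values of the parameters.

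## 1 Introduction

An agent that controls an unknown Markov decision process (MDP) has to learn the transition probabilities while paying for every action it takes. Its performance is measured by regret, the cost it incurs beyond the optimal average cost.

Optimistic algorithms keep a confidence set of plausible models and act on the most favorable one [1, 2]. Thompson Sampling [3, 4] instead draws a model from the posterior and follows its optimal policy for one episode. For episodes of fixed length, its regret was bounded in [5]. In an infinite horizon problem the algorithm has to choose the episodes itself, and their lengths may be correlated with the sampled models [6]. Ouyang, Gagrani, Nayyar and Jain [7] overcame this difficulty with the TSDE algorithm.

Most of the work in [7] goes into two estimates. The number of episodes is bounded by grouping them into macro episodes. The error of the sampled model is bounded with tools from the analysis of optimism: confidence sets are built around the empirical transition probabilities, and the regret is split according to whether each model lies in them. Their coverage comes from [2, Lemma 17], which rests on the $\ell_1$ deviation inequality of [8].

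The later analyses of TSDE known to us follow the same plan. For example, the restless bandit version in [9] retains both macro episodes and confidence sets. Xu, Dong and Van Roy [10] simplify the treatment of episodes by resampling at independent random times, which changes the algorithm. Goo and Hong [11] obtain minimax rates for posterior sampling in finite horizon MDPs. These two papers also use confidence sets, and neither covers TSDE.

We prove the theorem of [7] for the same algorithm and under the same assumption, by comparing the sampled model directly with the true one. The comparison (Lemma 4) replaces the entire confidence set argument, including the results it cites. A sorting observation replaces the macro episodes and also handles the sum over visit counts. Beyond the Bellman equation, we need only the multinomial theorem and the inequalities of Cauchy–Schwarz and Jensen.

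Several ingredients are borrowed. Lemma 2 is the posterior sampling identity of [5, 12], in the stopping-time form of [7]. Lemma 3 is the regret decomposition of [7] with a small change, and the counting of doublings in Lemma 1 is standard [2, 7]. Lemma 4 combines two classical ideas: the method of types [13], and the use of square roots of likelihoods to control Hellinger distance [14, 15]. Likelihood arguments have been applied to optimistic posterior sampling in [16] and, through confidence sets, to episodic partially observed models in [17]. We have not seen the direct comparison of Lemma 4 in earlier work.

## 2 Problem Formulation

### 2.1 Preliminaries

The setting is that of [7]. The state space $\mathcal S$ and the action space $\mathcal A$ have finite sizes $S\ge2$ and $A\ge2$. A state-action pair $z=(s,a)$ has a known cost $c(z)\in[0,1]$ and leads to state $s'$ with probability $\theta(s'|z)$. The initial state is fixed. We write $\log$ for the natural logarithm.

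An MDP is *weakly communicating* if, apart from states that are transient under all stationary policies, any state can be reached from any other under some stationary policy. For such an MDP, the optimal average cost $J(\theta)$ does not depend on the initial state, and there is a function $v$ satisfying the Bellman equation [18]

$$
J(\theta)+v(s,\theta)=\min_{a\in\mathcal A}\Big\{c(s,a)+\sum_{s'}\theta(s'|s,a)\,v(s',\theta)\Big\},\qquad s\in\mathcal S. \tag{1}
$$

Let $\pi^*(s,\theta)$ be a minimizing action. Both $v$ and $\pi^*$ are taken to be measurable in $\theta$. We normalize $\min_s v(s,\theta)=0$ and call $\max_s v(s,\theta)$ the *span* of $\theta$.

### 2.2 Reinforcement Learning for Weakly Communicating MDPs

The true parameter $\theta_*$ is drawn once from a known prior $\mu_1$ and is hidden from the agent.

**Assumption 1.** The prior is supported on weakly communicating MDPs of span at most $H$.

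Write $z_t=(s_t,a_t)$ for the pair at time $t$ and $h_t=(z_1,\dots,z_{t-1},s_t)$ for the history. The posterior $\mu_t$ is the conditional law of $\theta_*$ given $h_t$. The expected regret of an algorithm $\phi$ is

$$
R(T,\phi)=\mathbb E\sum_{t=1}^T\big[c(z_t)-J(\theta_*)\big],
$$

where the expectation covers $\theta_*$, the transitions and the randomness of $\phi$.

## 3 Thompson Sampling with Dynamic Episodes

Let $N_t(z)=|\{\tau<t:z_\tau=z\}|$. Episode $k$ starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$, where $t_1=1$ and $T_0=1$.

**Algorithm (TSDE [7]).** For $k=1,2,\dots$, draw $\theta_k\sim\mu_{t_k}$ and play $a_t=\pi^*(s_t,\theta_k)$ for $t_k\le t<t_{k+1}$. Here $t_{k+1}$ is the first time $t>t_k$ at which

$$
\text{(i)}\ \ t>t_k+T_{k-1},\qquad\text{or}\qquad\text{(ii)}\ \ N_t(z)>2N_{t_k}(z)\ \text{ for some }z.
$$

### 3.1 Main Result

**Theorem 1.** *If Assumption 1 holds, then for every $T\ge1$,*

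$$
R(T,\mathrm{TSDE})\le 8HS\sqrt{AT\log(AT)}.
$$

**Remark 1.** The bound in [7, Theorem 1] is

$$
(H+1)\sqrt{2SAT\log T}+49HS\sqrt{AT\log(AT)}.
$$

Theorem 1 implies it for all $H\ge0$ and $T\ge1$. As in [7], the prior may couple the state-action pairs arbitrarily.

## 4 Analysis

Fix $T$, and let $K$ be the number of episodes that start by time $T$. Truncate the last of them by setting $t_{K+1}=T+1$ and $T_K=T+1-t_K$. The intervals $I_k=\{t_k,\dots,t_{k+1}-1\}$, $k\le K$, then partition $\{1,\dots,T\}$. The stopping criteria give

$$
T_k\le T_{k-1}+1,\qquad N_t(z)\le 2N_{t_k}(z)\quad\text{for all }t\in I_k\text{ and all }z. \tag{2}
$$

We use the following fact twice.

**Sorting.** *If no value occurs more than $M$ times in a list of positive integers, then the $j$th smallest entry is at least $j/M$.* Indeed, at most $Mx$ entries are less than or equal to $x$.

### 4.1 Number of Episodes

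**Lemma 1.** $K\le\sqrt{2SAT\log_2(AT)}$.

*Proof.* Call episode $k$ *short* if $T_k\le T_{k-1}$. A short episode $k<K$ was ended by criterion (ii), so $N_t(z)+1$ at least doubled between $t_k$ and $t_{k+1}$ for some $z$. Up to time $T$, this quantity is nondecreasing and lies in $[1,T]$. Allowing for episode $K$, there are therefore at most $1+SA\log_2T$ short episodes.

If $j<k$ and $T_j=T_k$, then one of the episodes $j+1,\dots,k$ is short. Hence no length occurs more than $2+SA\log_2T\le M$ times, where $M=SA\log_2(AT)$. Sorting the lengths gives

$$
T=\sum_{k=1}^KT_k\ge\sum_{j=1}^K\frac jM\ge\frac{K^2}{2M}.\qquad\square
$$

### 4.2 Regret Bound

**Lemma 2.** *For every measurable $f$ with values in $[0,\infty]$,*

$$
\mathbb E\sum_{k=1}^Kf(\theta_k,h_{t_k})=\mathbb E\sum_{k=1}^Kf(\theta_*,h_{t_k}).
$$

*Proof.* The history $h_t$ determines whether an episode starts at time $t$. If one does, the new sample and $\theta_*$ both have law $\mu_t$ given $h_t$. Thus each side equals

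$$
\sum_{t=1}^T\mathbb E\Big[\mathbf 1\{\text{an episode starts at }t\}\int f(\theta,h_t)\,\mu_t(d\theta)\Big].\qquad\square
$$

Define the error of the $k$th sample at a pair $z$, and the total error along the trajectory, by

$$
d_k(z)=\frac12\sum_{s}\big|\theta_*(s|z)-\theta_k(s|z)\big|\in[0,1],\qquad D=\sum_{k=1}^K\sum_{t\in I_k}d_k(z_t).
$$

**Lemma 3.** $R(T,\mathrm{TSDE})\le 2H\,\mathbb E[K]+H\,\mathbb E[D]$.

*Proof.* Subtracting a constant from all costs changes neither the algorithm nor the regret, so assume $\min_zc(z)=0$. Then $J\ge0$, and (1) applied at a pair of zero cost gives $J\le H$ on the support of the prior.

Write $v_k=v(\cdot,\theta_k)$, so that $0\le v_k\le H$. For $t\in I_k$, equation (1) gives

$$
\begin{aligned}
c(z_t)&=J(\theta_k)+v_k(s_t)-\sum_s\theta_k(s|z_t)v_k(s)\\
&\le J(\theta_k)+v_k(s_t)-\sum_s\theta_*(s|z_t)v_k(s)+Hd_k(z_t).
\end{aligned}
$$

The last sum is the conditional mean of $v_k(s_{t+1})$ given $\theta_*$, $h_t$ and the samples drawn by time $t$. In each episode, the differences $v_k(s_t)-v_k(s_{t+1})$ telescope to at most $H$. Hence

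$$
\mathbb E\sum_{t=1}^Tc(z_t)\le\mathbb E\sum_{k=1}^KT_kJ(\theta_k)+H\,\mathbb E[K]+H\,\mathbb E[D].
$$

The length $T_{k-1}$ is a function of $h_{t_k}$, and $T_0+\dots+T_{K-1}=t_K\le T$. By (2) and Lemma 2,

$$
\mathbb E\sum_{k=1}^KT_kJ(\theta_k)\le\mathbb E\sum_{k=1}^K(T_{k-1}+1)J(\theta_k)=\mathbb E\sum_{k=1}^K(T_{k-1}+1)J(\theta_*)\le T\,\mathbb E[J(\theta_*)]+H\,\mathbb E[K].
$$

The last two displays prove the lemma. $\square$

It remains to bound $\mathbb E[D]$. The next lemma is the main step.

**Lemma 4.** *For every pair $z$,*

$$
\mathbb E\sum_{k=1}^K\exp\Big(\tfrac12N_{t_k}(z)\,d_k(z)^2\Big)\le T^{S+1}.
$$

*Proof.* Let $m_k(s)$ be the number of transitions from $z$ to $s$ in $h_{t_k}$. For $k\le K$, the vector $m_k$ lies in $\{0,\dots,T-1\}^{\mathcal S}$, a set of size $T^S$. For a count vector $m$ with total $n$, define the multinomial probability

$$
w(\theta,m)=\frac{n!}{\prod_sm(s)!}\prod_s\theta(s|z)^{m(s)},\qquad\text{with }0^0=1.
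$$

The event $\{k\le K,\ m_k=m\}$ requires that the first $n$ transitions out of $z$ take place and have counts $m$. Given $\theta_*$ and the past, each transition out of $z$ has law $\theta_*(\cdot|z)$. So each of the $n!/\prod_sm(s)!$ possible sequences of destinations has conditional probability at most $\prod_s\theta_*(s|z)^{m(s)}$, and

$$
\mathbb P(k\le K,\ m_k=m\mid\theta_*)\le w(\theta_*,m).
$$

Divide by $w(\theta_*,m)$, omitting the null events for which it vanishes. Then sum over the $T$ values of $k$ and the $T^S$ values of $m$. This proves the inequality in

$$
\mathbb E\sum_{k=1}^K\frac1{w(\theta_k,m_k)}=\mathbb E\sum_{k=1}^K\frac1{w(\theta_*,m_k)}\le T^{S+1}, \tag{3}
$$

and the equality is Lemma 2.

Now fix $k$, and put $p=\theta_*(\cdot|z)$, $q=\theta_k(\cdot|z)$, $n=N_{t_k}(z)$, $d=d_k(z)$ and $\rho=\sum_s\sqrt{p_sq_s}$. Cauchy–Schwarz gives Le Cam's inequality

$$
4d^2\le\sum_s(\sqrt{p_s}-\sqrt{q_s})^2\,\sum_s(\sqrt{p_s}+\sqrt{q_s})^2=4(1-\rho^2),
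$$

so $\rho\le\sqrt{1-d^2}\le e^{-d^2/2}$. The number $\sqrt{w(\theta_*,m_k)\,w(\theta_k,m_k)}$ is one term in the multinomial expansion of $\rho^n$, so it is at most $e^{-nd^2/2}$. Consequently,

$$
e^{nd^2/2}\le\frac1{\sqrt{w(\theta_*,m_k)\,w(\theta_k,m_k)}}\le\frac12\Big(\frac1{w(\theta_*,m_k)}+\frac1{w(\theta_k,m_k)}\Big).
$$

Sum over $k$ and apply (3). $\square$

**Lemma 5.** $\mathbb E[D]\le4\sqrt{S(S+1)AT\log(AT)}$.

*Proof.* Let

$$
W=\sum_z\sum_{k=1}^K\exp\Big(\tfrac12N_{t_k}(z)\,d_k(z)^2\Big)\ge1.
$$

Since $2S\le A^S$, Lemma 4 gives $\mathbb E[2W]\le2SA\,T^{S+1}\le(AT)^{S+1}$.

Put $n_t=N_t(z_t)+1$. Each term of $W$ is at most $W$, so for $t\in I_k$ we get from (2) that

$$
n_t\,d_k(z_t)^2\le2N_{t_k}(z_t)\,d_k(z_t)^2+1\le4\log W+1\le4\log(2W).
$$

A value occurs in the list $n_1,\dots,n_T$ at most once for each of the $SA$ pairs. Sorting this list gives, on every trajectory,

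$$
D\le2\sqrt{\log(2W)}\,\sum_{j=1}^T\sqrt{\frac{SA}{j}}\le4\sqrt{SAT\log(2W)}.
$$

The function $\sqrt{\log x}$ is concave on $[1,\infty)$, so Jensen's inequality finishes the proof. $\square$

*Proof of Theorem 1.* Let $B=S\sqrt{AT\log(AT)}$. Because $S\ge2$, Lemma 1 gives $K\le B/\sqrt{\log2}\le\frac32B$, and Lemma 5 gives $\mathbb E[D]\le\sqrt{24}\,B\le5B$. By Lemma 3,

$$
R(T,\mathrm{TSDE})\le3HB+5HB=8HB.\qquad\square
$$

**Remark 2.** Shifting the costs in Lemma 3 makes the charge per episode $2H$, where [7] has $H+1$. Every term is then proportional to $H$. This is why the original bound follows even for very small $H$, although Lemma 1 has $\log_2(AT)$ where [7, Lemma 1] has $\log T$.

**Remark 3.** The proof also allows the approximate planning considered in [7]. Suppose that the policy of episode $k$ attains the minimum in (1) only to within $\epsilon_k$. Optimality of the policy was used only in the first display in the proof of Lemma 3, whose upper bound now gains $\epsilon_k$. The regret bound therefore increases by $\mathbb E\sum_{k\le K}T_k\epsilon_k$.

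## 5 Conclusion

We have given an elementary proof of the regret bound of [7] for TSDE, with a smaller constant. The statistical part of the proof rests on the fact that the transition counts at a pair take at most $T^S$ values. The true model is therefore unlikely to assign the observed counts a very small probability, and the same holds for a posterior sample. Two such models must be close at every frequently visited pair, whatever the prior.
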